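# Tilted normal-scale mixtures for the logistic-normal integral: geometric convergence and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal-scale mixture evaluates the logistic-normal integral from $K$ values of the normal distribution function, with an error that is uniform in the mean and the variance. Li certified the best mixtures for $K\le 11$. We study what is gained by also admitting the centred, exponentially tilted pairs that make up the classical error-function series. Mixtures alone converge more slowly than any geometric sequence. The series alone, with optimal complex exponents, has error $\exp(-\pi K/2+O(\log K))$, a gain of $4.81$ per value. Combining the two with real parameters, we obtain $O(9^{-K})$, as a relative error that is uniform over all means and variances. We then prove lower bounds for all such real formulas. If the $m$ tilted pairs share one variance parameter, geometric convergence is the best possible, and for $1\le m\le N$ the least number of plain terms giving error $e^{-N}$ is $(2/\pi^2)N\log(N/m)+O(N)$. If every pair has its own variance parameter, the error is still at least $\exp(-O(K\log K))$.

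## 1 Introduction

Write $\Lambda(x)=1/(1+e^{-x})$, let $\Phi$ be the standard normal distribution function, and let $\phi_t$ be the $N(0,t)$ density. The logistic-normal integral is $I(\eta,v)=(\Lambda*\phi_v)(\eta)$. Monahan and Stefanski [2] obtained a closed form for it by replacing $\Lambda$ with a mixture of $K$ centred normal distribution functions. Li [1] proved that the best mixture is unique and equioscillates for $K\le 11$, and certified its error $\Delta_K^\star$ down to $\Delta_{11}^\star\approx1.26\times10^{-11}$.

Two features of Li's results point to a limit of the family. The ratio $\Delta_{K+1}^\star/\Delta_K^\star$ climbs from $0.054$ to $0.189$ over the certified range. Also, the relative error bound that Li derives from an exponential tilt deteriorates as $v$ grows.

Among the alternatives in [1] is the slowly converging error-function series [3], which expands $\Lambda$ in powers of $e^{-|x|}$. Its terms are the Gaussian averages of $\operatorname{sgn}(x)e^{-a|x|}$,
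$$
\Psi_a(\eta,v)=e^{a^2v/2}\left[e^{-a\eta}\,\Phi\Big(\frac{\eta-av}{\sqrt v}\Big)-e^{a\eta}\,\Phi\Big(\frac{-\eta-av}{\sqrt v}\Big)\right],
$$
which we call *tilted pairs*. A *$(k,m)$-form* is a formula
$$
\hat I(\eta,v)=\sum_{j=1}^k w_j\,\Phi\Big(\frac{\eta}{\sqrt{v+t_j}}\Big)+\sum_{i=1}^m c_i\,\Psi_{a_i}(\eta,v+T_i),\tag{1}
$$
with $w_j,c_i\in\mathbb R$, $a_i>0$ and $t_j,T_i\ge0$. It uses $K=k+2m$ values of $\Phi$, all at real arguments. The mixtures of [1] have $m=0$, and the error-function series has $k=1$ and $t_1=T_i=0$. The *error* and the *relative error* of a form are
$$
\sup_{\eta\in\mathbb R,\ v>0}|I-\hat I|\qquad\text{and}\qquad \sup_{\eta\in\mathbb R,\ v>0}\frac{|I-\hat I|}{\min(I,1-I)} .
$$

Geometric convergence in itself follows from known tools. The Chebyshev acceleration of Cohen, Rodriguez Villegas and Zagier [4] applies to the series and gains a factor $1+\sqrt2$ per value of $\Phi$. Gory, Craigmile and MacEachern [5] combine a tilt recursion with the eight-term mixture. The closest precursor of our construction is due to Kuznetsov [6], who removes the first terms of an error-function series for the Mordell integral and applies Gaussian quadrature to the rest. Splitting a theta integral at a finite point is Ewald's device [7]. The series of Pirjol [8] and Zwegers [9] converge faster than geometrically at each fixed variance, but their rates depend on that variance and they are not of the form (1).

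On the side of approximation theory, Koyama [10] treats positive mixing measures on compact intervals, and Ma, Wu and Yang [11] give a lower bound for scale mixtures with bounded scales. Darrow [12] obtains sharp rates for Gaussian and exponential sums. We use two devices found in his paper, a capped-kernel discretisation and an average of Jensen's inequality over scales. His lower bound for exponential sums assumes a positive mixing density. The new difficulty here is that tilted pairs can cancel that density and change its sign.

Our contributions are as follows.

1. We construct forms with relative error $O(9^{-K})$ (Theorem 2.3).
2. We prove a lower bound for every form (Theorem 3.1). When the $T_i$ coincide, it shows that geometric convergence is optimal and gives the rate of exchange between plain and tilted terms (Corollary 3.5).
3. We find the exact exponential rate of the optimally accelerated error-function series, with complex exponents allowed (Theorem 4.1).

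The results are summarised below.

| Family | Parameters | Best error with $K$ values of $\Phi$ |
|---|---|---|
| Mixture alone | real | at least $\exp(-(\pi^2/2+o(1))K/\log K)$ |
| Series alone | complex | $\exp(-\pi K/2+O(\log K))$ |
| Form (1), equal $T_i$ | real | between $e^{-CK}$ and $C9^{-K}$ |
| Form (1), free $T_i$ | real | between $e^{-CK\log K}$ and $C9^{-K}$ |

Throughout, $C$ denotes an absolute constant that may change from line to line. We do not evaluate these constants, so we make no numerical claim at $K\le11$. The lower bounds apply only to the families in the table.

## 2 The tilted normal-scale mixture

The construction integrates the leading terms of the mixing density exactly at large variances and discretises only what remains. In terms of the variance $t$, the scale-mixture representation [13] reads
$$
\Lambda(x)=\int_0^\infty\Phi(x/\sqrt t)\,q(t)\,dt,\qquad q(t)=\sum_{n\ge1}(-1)^{n-1}n^2e^{-n^2t/2}.\tag{2}
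$$
The function $q$ is the density of a sum of independent exponential variables with rates $n^2/2$. Jacobi's transformation gives $q(t)\le Ct^{-5/2}e^{-\pi^2/(2t)}$ for $t\le\pi$. Both facts can be found in [14].

A tilted pair is itself a signed scale mixture,
$$
\Psi_a(x,T)=2\Phi(x/\sqrt T)-\int_T^\infty a^2e^{-a^2(t-T)/2}\,\Phi(x/\sqrt t)\,dt .\tag{3}
$$
Indeed, both sides vanish at $x=0$, and their derivatives agree because $ae^{-a|x|}=\int_0^\infty a^2e^{-a^2t/2}\phi_t(x)\,dt$.

A *Blaschke product of degree $n$* will mean $B(t)=\prod_{j=1}^n(t-\tau_j)/(t+\tau_j)$ with all $\tau_j>0$. The next lemma is proved in Appendix A.

**Lemma 2.1 (A small Blaschke product).** *Let $A\ge1$, $b\ge2$, $T>0$ and $N=\pi Ab/2$. There is a Blaschke product of degree*
$$
n\le\frac N{\pi^2}\Big(2\log 2b-2+\frac1{b^4-1}\Big)+\frac{2A}{\pi^2}+1
$$
*such that $B(Te^s)^2\le N^C\exp(-N+Ae^{|s|})$ for all real $s$.*

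**Proposition 2.2 (The construction).** *Let $m\ge0$ be even, $a=m+1$, $b\ge2$ and $N=\pi^2ab/4$. There is a $(k,m)$-form with $a_i=i$, $T_i=\pi/a$, $w_j>0$, $|c_i|<1$ and*
$$
k\le\frac N{\pi^2}\Big(2\log 2b-2+\frac1{b^4-1}\Big)+\frac a\pi+3,\tag{4}
$$
*whose error is at most $N^Ce^{-N}$. If $m\ge2$, its relative error is at most $N^Ce^{-N+Cb}$.*

*Proof.* Put $T=\pi/a$ and $A=\pi a/2$. Let $f=q$ on $(0,T]$, and for $t>T$ let $f(t)$ be the series in (2) without its first $m$ terms. By (2) and (3),
$$
\Lambda(x)=\sum_{i=1}^m(-1)^ie^{-i^2T/2}\big[\Psi_i(x,T)-2\Phi(x/\sqrt T)\big]+\int_0^\infty\Phi(x/\sqrt t)f(t)\,dt .\tag{5}
$$
For $t>T$ the remaining terms decrease in modulus, and the first is positive. Hence $0<f(t)\le a^2e^{-a^2t/2}$ there, and $f$ has total mass at most $3$.

Let $J=[t_-,t_+]=[\pi^2/(2N),\,2N/a^2]$, which contains $T$. The bounds on $q$ and $f$ give
$$
f(Te^s)\le N^C\exp(-Ae^{|s|})\quad\text{for }Te^s\in J,\qquad \int_{J^c}f\le N^Ce^{-N}.
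$$
Let $\mu$ be the measure $f\,dt$ on $J$ and take $B$ from Lemma 2.1. Then $\int B^2\,d\mu\le N^Ce^{-N}$.

*Quadrature.* Put $\omega(t)=\prod_j(t+\tau_j)^2$. The Gauss rule for $d\mu/\omega$ yields a positive measure $\tilde\mu$ on $n+1$ points of $J$ that agrees with $\mu$ on every $P/\omega$, where $P$ is a polynomial of degree at most $2n+1$. These functions include $1$ and $B^2$.

For real $x$, the function $F(t)=\Phi(x/\sqrt t)$ is analytic in $\operatorname{Re}t>0$ and bounded there by an absolute constant. Define
$$
H(t)=\frac1{2\pi i}\int_{i\infty}^{-i\infty}\frac{F(\zeta)}{B(\zeta)^2}\Big(\frac1{\zeta-t}-\frac1{\zeta+T}\Big)d\zeta .
$$
Since $|B|=1$ on the imaginary axis, $|H(t)|\le C(1+|\log(t/T)|)\le C\log N$ on $J$. Closing the contour to the right shows that $F-B^2H=P/\omega$ with $\deg P\le2n$. Therefore
$$
\Big|\int F\,d(\mu-\tilde\mu)\Big|\le C\log N\int B^2\,d(\mu+\tilde\mu)\le N^Ce^{-N}.\tag{6}
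$$

In (5), replace $\mu$ by $\tilde\mu$ and move the mass of $f$ outside $J$ to the point $T$. Call the result $g$. Then $\hat I(\cdot,v)=g*\phi_v$ is a form with $k=n+2$ and the stated parameters. Averaging does not increase $\sup|\Lambda-g|\le N^Ce^{-N}$, which proves the first claim.

*Relative error.* Both replacements preserve mass, so $\Lambda-g$ is odd. Let $x\ge0$ and $a\ge3$. Since $e^x\Phi(-x/\sqrt t)\le e^{t/2}$, the moved mass contributes to $e^x|\Lambda-g|$ at most
$$
\int_{J^c}(e^{t/2}+e^{T/2})f(t)\,dt\le N^Ce^{-N+t_+/2}.
$$
The left side of (6) is also at most $3e^{-x^2/(2t_+)}$, and this is at most $3e^{-N-x}$ once $x\ge2t_++\sqrt{2Nt_+}$. That threshold is $O(b)$, and below it we use (6).

Thus $|\Lambda(x)-g(x)|\le N^Ce^{-N+Cb}e^{-|x|}$. Finally, $e^{-|x|}$ is at most twice each of $\Lambda(x)$ and $1-\Lambda(x)$, and both inequalities survive convolution with $\phi_v$. ∎

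**Theorem 2.3 (Geometric convergence in relative error).** *For every $K\ge1$ there is a form with $k+2m\le K$ and equal $T_i$ whose relative error is at most $C9^{-K}$.*

*Proof.* Take $b=5$ in Proposition 2.2. Then $N>12.337a$, while (4) gives $k+2m\le5.577a+1$. The largest admissible odd $a$ therefore has $N\ge2.21K-C$. Since $\log9<2.2$, the factor $N^C$ is absorbed. For bounded $K$, a single plain term has finite relative error. ∎

**Remark 2.4 (Odds ratios).** A relative error $\rho<1$ changes $\log(I/(1-I))$ by at most $-2\log(1-\rho)$. Theorem 2.3 thus gives the mediation odds ratio of [1] to relative accuracy $O(9^{-K})$, whatever the prevalence of the outcome and the strength of the mediator.

## 3 Lower bounds for tilted mixtures

A form without tilted pairs can be regarded as having one pair with coefficient zero, so we assume $m\ge1$. Let $p$ be the number of distinct $T_i$, and put
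$$
L=\lceil\log_2(p+1)\rceil,\qquad m^*=mL .
$$
Thus $m^*=m$ when the $T_i$ coincide.

**Theorem 3.1 (Lower bound).** *If a $(k,m)$-form has error at most $e^{-N}$, with $N\ge1$, then*
$$
N\le C(k+m^*).\tag{7}
$$
*If also $m^*\le N$, then*
$$
k\ge\frac2{\pi^2}\,N\log\frac N{m^*}-CN .\tag{8}
$$

No bound on the coefficients or the tilts is assumed.

Write $\varepsilon=e^{-N}$. Fix $v>0$ so small that $e=\Lambda-\hat I(\cdot,v)$ satisfies $\sup|e|\le2\varepsilon$. By (2) and (3), $e'=\int\phi_t\,d\nu(t)$ for a finite signed measure $\nu$ on $(0,\infty)$. Its atoms lie among the points $t_j+v$ and $T_i+v$, and its density is
$$
f(t)=q(t)-\sum_{i=1}^m\gamma_ie^{-a_i^2t/2}\,\mathbf 1\{t>T_i+v\},\qquad\gamma_i\in\mathbb R .\tag{9}
$$
The points $T_i+v$ divide $(0,\infty)$ into open intervals $J_0,\dots,J_p$.

The proof has three ingredients. The density $f$ changes sign rarely, and it is seldom very small. A small error nevertheless forces $Bf$ to be small for a suitable Blaschke product. The first two statements are proved in Appendices B and C.

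**Lemma 3.2 (Sign changes).** *The total number of sign changes of $f$ inside $J_0,\dots,J_p$ is at most $3m^*$.*

**Lemma 3.3 (Small values).** *Let $\sigma(t)=\sum_{i=1}^m\gamma_ie^{-a_i^2t/2}$ with $\gamma_i\in\mathbb R$ and $a_i>0$. Let $\tau>0$, $0<\theta\le1$ and $\ell=1+\log(1/\theta)$. Every set $E\subset[\tau,2\tau]$ of measure at least $\theta\tau$ satisfies*
$$
\sup_E|q-\sigma|\ge\exp\big(-C(m^2\tau+\ell^2/\tau)\big).
$$

**Lemma 3.4 (From the error to the density).** *Let $B$ be a Blaschke product of degree $S\ge1$ that vanishes at the atoms of $\nu$, and suppose that $Bf$ does not change sign. Then $\int_\tau^{2\tau}|Bf|\,dt\le CS^3\varepsilon$ for every $\tau>0$.*

*Proof.* For $\operatorname{Re}y>0$, integration by parts gives
$$
\Big|\int(1+yt)^{-1/2}d\nu(t)\Big|=\Big|\int e^{-yx^2/2}e'(x)\,dx\Big|\le\frac{4\varepsilon|y|}{\operatorname{Re}y}.
$$
Put $u=(\tau-t)/(\tau+t)$ and $y=(1-z)/(\tau(1+z))$ with $|z|<1$. Then $1+yt=(1+t/\tau)(1+zu)/(1+z)$ and $|y|/\operatorname{Re}y=|1-z^2|/(1-|z|^2)$. The moments $\mu_j=\int u^j(1+t/\tau)^{-1/2}d\nu$ therefore satisfy
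$$
\Big|\sum_{j\ge0}\binom{-1/2}{j}\mu_jz^j\Big|\le\frac{C\varepsilon}{1-|z|}.
$$
Cauchy's estimate on $|z|=1-1/(j+2)$ gives $|\mu_j|\le C\varepsilon(j+1)^2$.

Let $u_1,\dots,u_S\in(-1,1)$ correspond to the zeros of $B$, so that $B=\pm\prod_i(u-u_i)/(1-u_iu)$. With $\kappa=1-1/(2S)$, define
$$
\psi(u)=\prod_{i=1}^S\frac{\kappa(u-u_i)}{1-\kappa^2u_iu}.
$$
This function is analytic and bounded by $1$ on $|u|\le1/\kappa$, so its $j$th Taylor coefficient is at most $\kappa^j$ in modulus. Hence
$$
\Big|\int\psi(u)(1+t/\tau)^{-1/2}d\nu\Big|\le C\varepsilon\sum_j\kappa^j(j+1)^2\le CS^3\varepsilon .
$$
The atoms contribute nothing to this integral, and $\psi f$ has constant sign. On $[\tau,2\tau]$ we have $|u|\le1/3$, and so $|\psi|\ge(\kappa/(1+1/(2S)))^S|B|\ge|B|/C$. ∎

*Proof of Theorem 3.1.* Give $B$ a double zero at each $t_j+v$ and a simple zero at each sign change of $f$ inside the $J_l$. At each of the $p$ points $T_i+v$, add a simple zero if $f$ changes sign there and a double zero otherwise. Lemma 3.4 applies, and Lemma 3.2 gives
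$$
S\le2k+2p+3m^*\le2k+5m^* .
$$

Apply Lemma 3.3 to each of the $p+1$ analytic pieces of $f$, with $\theta/(p+1)$ in place of $\theta$. Outside a subset of $[\tau,2\tau]$ of measure at most $\theta\tau$, we obtain
$$
\log|f|\ge-C\big(m^2\tau+L^2(1+\log(1/\theta))^2/\tau\big).
$$
Integrating this distribution estimate over $\theta\in(0,1)$ yields
$$
\int_\tau^{2\tau}\log|f|\,\frac{dt}t\ge-C(m^2\tau+L^2/\tau).
$$

Next use Jensen's inequality for the probability measure $dt/(t\log2)$ on $[\tau,2\tau]$. By Lemma 3.4, the mean of $\log|Bf|$ is at most $\log(CS^3\varepsilon/\tau)$. Since $\log(1/\tau)\le L^2/\tau$,
$$
\int_\tau^{2\tau}\log\frac1{|B|}\,\frac{dt}t\ge N\log2-C\big(m^2\tau+L^2/\tau+\log 2S\big).\tag{10}
$$
The integrand on the left is nonnegative, and its integral over $(0,\infty)$ is $\pi^2S/2$. The single choice $\tau=L/m$ gives (7).

For (8) we may assume $k\le N^2$. Sum (10) over consecutive intervals $[\tau,2\tau]$ inside $[L^2/N,\,N/m^2]$. There are $\lfloor2\log_2(N/m^*)\rfloor$ of them. The terms $m^2\tau$ and $L^2/\tau$ form geometric series with sum $O(N)$, and the terms $\log2S$ also total $O(N)$. Hence $\pi^2S/2\ge2N\log(N/m^*)-CN$, which gives (8). ∎

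**Corollary 3.5 (The rate of exchange).**

1. *Let $1\le m\le N$. Among $(k,m)$-forms with equal $T_i$, the least $k$ that achieves error $e^{-N}$ is*
$$\frac2{\pi^2}N\log\frac Nm+O(N),$$
*uniformly in $m$.*
2. *A form using $K\ge2$ values of $\Phi$ has error at least $e^{-CK}$ if the $T_i$ are equal, and at least $e^{-CK\log K}$ in general.*
3. *Mixtures, with positive or signed weights, have error at least $\exp(-(\pi^2/2+o(1))K/\log K)$.*

*Proof.* The lower bound in part 1 is (8). For the upper bound, apply Proposition 2.2 with the largest even number of pairs not exceeding $m$. Take the least $b\ge2$ for which $\pi^2ab/4\ge N+C'\log(N+2)$, with $C'$ a large constant. The error is then at most $e^{-N}$. If $b=2$, then (4) is $O(N)$. Otherwise $\log2b=\log(N/m)+O(1)$, and (4) gives the claim.

Part 2 is (7), and part 3 is (8) with $m=1$. ∎

For equal $T_i$, part 1 shows that error $e^{-cK}$ with fixed $c>0$ requires a fixed fraction of the terms to be tilted.

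## 4 The error-function series alone

We now show that the plain terms are also needed to reach the rate of Theorem 2.3. Let $D_m$ be the infimum of the errors of the formulas
$$
\Phi(\eta/\sqrt v)+\sum_{i=1}^mc_i\Psi_{a_i}(\eta,v),\qquad c_i,a_i\in\mathbb C,\quad\operatorname{Re}a_i>0 .
$$
These use $K=2m+1$ values of $\Phi$ and include every reweighting of $m$ terms of the classical series.

**Theorem 4.1 (The optimal acceleration).** *For $m\ge1$,*
$$
\frac{e^{-\pi(m+1)}}{4(m+2)^2}\le D_m\le Cm^3e^{-\pi m}.
$$
*The upper bound can also be achieved for the relative error.*

We use the solution of Zolotarev's problem [15, 16]. Let $E,F$ be disjoint closed intervals of the extended real line whose complement is conformally equivalent to $1<|z|<e^{\lambda}$. Then the least value of $\max_E|r|/\min_F|r|$ over rational functions of degree at most $n$ lies in $[e^{-\lambda n},4e^{-\lambda n}]$. It is attained by a function whose zeros lie in $E$.

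Here $E=[0,1]$ and $F=[-\infty,-1]$. The map $u\mapsto(1+u)/(1-u)$ preserves the upper half-plane and permutes $-1,0,1,\infty$ cyclically. The half-plane with these four vertices is therefore conformally a square. The complement of $E\cup F$ consists of two such squares, so $\lambda=\pi$.

*Proof.* Put $h(x)=1/(1+e^x)$, so that $\Lambda(x)=\mathbf 1\{x>0\}-\operatorname{sgn}(x)h(|x|)$. Gaussian averaging does not increase the error, and $v\to0$ recovers it. Thus $D_m$ is the uniform distance on $(0,\infty)$ from $h$ to the sums $g(x)=\sum_{i\le m}c_ie^{-a_ix}$ with $\operatorname{Re}a_i>0$.

*Lower bound.* Let $n=m+1$. Choose $u_0,\dots,u_n\in E$ to maximise $\prod_{i<j}|u_i-u_j|/(1+u_iu_j)$, and put
$$
b_i(u)=\prod_{j\ne i}\frac{u-u_j}{1+uu_j}.
$$
By maximality, $|b_i(u_i)|=\max_E|b_i|$. The map $u\mapsto-1/u$ takes $E$ onto $F$ and $|b_i|$ to $1/|b_i|$. Zolotarev's bound therefore gives $|b_i(u_i)|^2\ge e^{-\pi n}$.

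By Cauchy's formula, the entries of the inverse of the matrix $M=[1/(1+u_iu_j)]$ have moduli
$$
\frac{(1+u_i^2)(1+u_j^2)}{(1+u_iu_j)\,|b_i(u_i)|\,|b_j(u_j)|}\le4e^{\pi n}.
$$
Write $u_i=e^{-x_i}$, allowing $x_i=\infty$. Then $M=[1-h(x_i+x_j)]$, while $[1-g(x_i+x_j)]$ has rank at most $n$. A null vector $z$ of the latter matrix satisfies
$$
\|z\|_1\le\sup|h-g|\cdot\sum_{i,j}|(M^{-1})_{ij}|\cdot\|z\|_1 .
$$
This gives the lower bound.

*Upper bound.* Hankel operators are a standard source of exponential sums [17]. Let $\Gamma$ be the operator on $L^2(0,\infty)$ with kernel $h'(x+y)$ and singular values $s_0\ge s_1\ge\cdots$. With $u=e^{-x}$ and $w=e^{-y}$, its kernel is
$$
-uw\,\partial_w\frac w{1+uw}.\tag{11}
$$

Let $r$ be Zolotarev's function of degree $j\ge1$, scaled so that $\min_F|r|=1$, and put $\tilde r(w)=1/r(-1/w)$. Then $|\tilde r|\le1$ on $E$, and the poles of $\tilde r$ lie in $F$. The Green functions of the complement of $E$ with poles in $F$ are $O(\sqrt\delta)$ at distance $\delta$ from $E$. The maximum principle and Cauchy's estimate at radius $1/(2j^2)$ thus give $|\tilde r'|\le Cj^2$ on $E$.

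The kernel $(1-r(u)\tilde r(w))/(1+uw)$ has rank at most $j$, since its numerator vanishes when $uw=-1$. Substituting it for $1/(1+uw)$ changes (11) by $O(uw\,j^2e^{-\pi j})$. Hence $s_j\le Cj^2e^{-\pi j}$.

By the theorem of Adamjan, Arov and Krein [18], there is a Hankel operator $\Gamma_m$ of rank at most $m$ with $\|\Gamma-\Gamma_m\|=s_m$. By Kronecker's theorem, its kernel is $g'(x+y)$ for a decaying exponential polynomial $g$ of order at most $m$. The $j$th singular value of $\Gamma-\Gamma_m$ is at most $s_m$, and it is also at most $s_{j-m}$ when $j\ge m$.

The $L^1$ norm of the kernel function of a Hankel operator is at most twice the operator's trace norm [19]. Therefore
$$
\sup|h-g|\le\int_0^\infty|h'-g'|\le2\Big(2ms_m+\sum_{j\ge m}s_j\Big)\le Cm^3e^{-\pi m}.
$$
Repeated exponents can be separated with an arbitrarily small change in $g$.

For the relative error, take $g$ with $m-1$ terms. Since $h=e^{-x}(1-h)$, the $m$-term sum $e^{-x}(1-g)$ differs from $h$ by at most $2h\sup|h-g|$. ∎

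## 5 Conclusions

The improvement from one more term of the minimax mixtures of [1] cannot persist at a geometric rate. The best error-function series gains $e^{\pi/2}\approx4.81$ per value of $\Phi$. A combination of the two gains at least $9$, with real arguments and a uniform relative guarantee. Within the family (1), the order of the exponent is optimal for equal $T_i$ and optimal up to a logarithm in general.

Three questions remain. The first is the best base in Theorem 2.3, which we have not determined. The second is whether the factor $L$ in Theorem 3.1 can be removed. The third is whether that theorem extends to real terms with arbitrary centres.

## Appendix A: The Blaschke product

*Proof of Lemma 2.1.* Put $G(s)=\log\coth(|s|/2)$, which has integral $\pi^2/2$. If $\tau_j=Te^{s_j}$, then $-\log B(Te^s)^2=2\sum_jG(s-s_j)$. We first find a density $\rho\ge0$ with
$$
2G*\rho\ge N-Ae^{|s|}.\tag{12}
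$$

Let $\chi(s)=\sqrt{(1-e^{2s}/b^2)_+}$. In the variable $\lambda=e^s/b$,
$$
G*\chi=\int_0^1\log\Big|\frac{\lambda+y}{\lambda-y}\Big|\,\sqrt{1-y^2}\,\frac{dy}y .
$$
This tends to $\pi^2/2$ as $\lambda\to0$. Its derivative in $\lambda$ is
$$
-\frac1\lambda\,\mathrm{p.v.}\!\int_{-1}^1\frac{\sqrt{1-y^2}}{\lambda-y}\,dy=-\pi+\frac\pi\lambda\sqrt{(\lambda^2-1)_+}\ge-\pi .
$$
Thus $(2N/\pi^2)\,G*\chi\ge N-Ae^s$. It follows that
$$
\rho_0(s)=\frac N{\pi^2}\big(\chi(s)+\chi(-s)-1\big)_+\quad\text{satisfies}\quad 2G*\rho_0\ge N-Ae^s-Ae^{-s}.
$$

The function $\chi(s)+\chi(-s)-1$ has integral $2\log2b-2$. For $s\ge0$ its negative part is at most $e^{-2s}/b^2$, and vanishes unless $e^{2s}>b^2-b^{-2}$. The whole negative part therefore has integral at most $1/(b^4-1)$.

Next let
$$
\rho_1(s)=\frac A{\pi^2}\sum_{j\ge1}\frac{4j}{4j^2-1}e^{-2j|s|},
$$
which has mass $2A/\pi^2$. The Fourier transforms of $G$ and $\rho_1$ are
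$$
\frac{\pi\tanh(\pi\xi/2)}\xi\qquad\text{and}\qquad\frac{A\,\xi\coth(\pi\xi/2)}{\pi(1+\xi^2)} .
$$
Hence $2G*\rho_1=Ae^{-|s|}$, and $\rho=\rho_0+\rho_1$ satisfies (12).

We discretise as in [12, Lemma 2.2]. Take $n=\lceil\int\rho\rceil$ points $s_j$ at the midpoint quantiles of $\rho$. Their counting function differs from the cumulative mass of $\rho$ by at most $2$. The capped kernel $G_N=\min(G,6\log N)$ has total variation $12\log N$, so
$$
\sum_jG(s-s_j)\ge G_N*\rho-24\log N .
$$
Since $\|G-G_N\|_2\le CN^{-3}$ and $\|\rho\|_2\le CN^2$, we have $G_N*\rho\ge G*\rho-C$. The lemma follows from (12). ∎

## Appendix B: Counting sign changes

*Proof of Lemma 3.2.* Put $\partial_i=d/dt+a_i^2/2$. By Rolle's theorem, applying $\partial_i$ lowers the number of sign changes on an interval by at most one.

Extended by zero, $q$ is a Pólya frequency density, being a convolution of exponential densities. Every linear combination of $m+1$ translates of $q$ therefore has at most $m$ sign changes [20]. The function $\partial_1\cdots\partial_mq$ is a pointwise limit of such combinations, so it has the same property.

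Consider a block $\mathcal B$ of consecutive intervals among $J_0,\dots,J_p$. Let $Q_{\mathcal B}$ be the product of those $\partial_i$ for which $T_i+v$ is interior to the span of the block. By (9), $Q_{\mathcal B}f$ is given by one analytic function on all the intervals of the block. Let $Z(\mathcal B)$ be its number of sign changes on the span.

If $\mathcal B$ is split into two blocks $\mathcal B'$ and $\mathcal B''$, then $Q_{\mathcal B'}$ and $Q_{\mathcal B''}$ both divide $Q_{\mathcal B}$. Rolle's theorem on the two spans gives
$$
Z(\mathcal B')+Z(\mathcal B'')\le Z(\mathcal B)+2\deg Q_{\mathcal B}.
$$
Start with the block of all intervals, for which $Z\le m$, and bisect repeatedly. After $L$ rounds only single intervals remain, and for these $Q_{\mathcal B}$ is the identity. In each round the degrees sum to at most $m$. The total is therefore at most $m+2mL\le3m^*$. ∎

## Appendix C: Small values of the density

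*Proof of Lemma 3.3.* Put $W=m^2\tau+\ell^2/\tau$, so that $W\ge2m\ell$. For an integer $M\ge2m$, let
$$
P(t)=\sum_{n=1}^M(-1)^{n-1}n^2e^{-n^2t/2}-\sigma(t).
$$
This is a sum of $H=M+m$ terms with positive rates $\lambda_1,\dots,\lambda_H$, listed with repetition.

*Step 1: extrapolation to the right.* We claim that
$$
|P(t)|\le\Big(\frac{2et}{\theta\tau}\Big)^H\sup_E|P|\qquad(t\ge2\tau).\tag{13}
$$
This is a Remez inequality for Müntz sums, of the kind studied in [21]. The right side increases with $H$, so in proving it we may assume that the rates are distinct.

Choose $s_1<\dots<s_H$ in the closure of $E$, with gaps at least $\theta\tau/H$. The Harish-Chandra–Itzykson–Zuber formula [22] states that
$$
\frac{\det[e^{-\lambda_is_j}]}{\prod_{i<j}(s_j-s_i)}=c(\lambda)\int_{U(H)}\exp\Big(-\sum_{i,j}\lambda_i|U_{ij}|^2s_j\Big)\,dU,
$$
where $dU$ is Haar measure and $c(\lambda)\ne0$. The integral decreases in each $s_j$. By Cramer's rule, the Lagrange functions of the exponential system at these nodes are therefore bounded in modulus, for $t\ge s_H$, by the polynomial Lagrange functions. The moduli of the latter sum to at most $(2Ht/(\theta\tau))^{H-1}/(H-1)!$, which proves (13).

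*Step 2: extracting one coefficient.* Interpolate the polynomial $\prod_i(x-a_i)$ at $m,m+1,\dots,2m$, and evaluate at $-m$. The Lagrange weights have total modulus at most $(3m)^m2^m/m!\le(6e)^m$. Hence some integer $n\in[m,2m]$ satisfies
$$
\prod_i|n-a_i|\ge(6e)^{-m}\prod_i(m+a_i).\tag{14}
$$
In particular, the coefficient of $e^{-n^2t/2}$ in $P$ is $\pm n^2$.

Put $\beta=H/\tau$. The Laplace transform $\hat P(y)=\int_0^\infty P(2\tau+s)e^{-ys}\,ds$ is rational. By (13),
$$
|\hat P(y)|\le\frac2\beta\Big(\frac{4e}\theta\Big)^H\sup_E|P|\qquad(\operatorname{Re}y=\beta).
$$
Multiply $\hat P$ by $\prod_j(y+\lambda_j)/(y-\lambda_j-2\beta)$, which has modulus one on this line. The product is analytic for $\operatorname{Re}y\le\beta$ and vanishes at infinity. The maximum principle at $y=-n^2/2$ gives
$$
\frac{n^2e^{-n^2\tau}}{n^2+2\beta}\prod_{\substack{j\le M\\ j\ne n}}\frac{|j^2-n^2|}{j^2+n^2+4\beta}\ \prod_{i=1}^m\frac{|a_i^2-n^2|}{a_i^2+n^2+4\beta}\le\frac2\beta\Big(\frac{4e}\theta\Big)^H\sup_E|P| .
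$$

Extending the first product to all $j\neq n$ only decreases it. Euler's products for $\sin$ and $\sinh$ then bound it below by $\tfrac12\exp(-\pi\sqrt{n^2+4\beta})$. By (14), the second product is at least
$$
(24e)^{-m}(1+\beta/m^2)^{-m}\ge(24e)^{-m}e^{-\sqrt\beta}.
$$
Also $\sqrt\beta\le H+1/\tau$ and $\beta n^2/(n^2+2\beta)\ge e^{-\tau}/3$. Consequently, for an absolute constant $C_1$,
$$
\sup_E|P|\ge\exp\big(-C_1(M\ell+W)\big).\tag{15}
$$

*Step 3: the truncation.* Choose $M=\lceil C_2(m+\ell/\tau)\rceil$ with $C_2\ge2$. Then $M^2\tau\ge C_2M\ell$ and $M^2\tau\ge C_2^2W$. For $t\ge\tau$, the omitted terms of (2) alternate and decrease in modulus, so
$$
|q-\sigma-P|\le M^2e^{-M^2\tau/2}.
$$
For a sufficiently large absolute $C_2$, this is at most half the right side of (15). Since $M\ell\le CW$, the lemma follows. ∎
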